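# Tight Byzantine Error Floors for One-Round Model Aggregation under ℓ₁-Sensitivity Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PRoBit+ scheme of Lan, Xiao and Zhang aggregates updates in $[-B,B]^d$ with one bit per coordinate and $(\epsilon,0)$-differential privacy at $\ell_1$-sensitivity $\Delta$. A fraction $\beta$ of Byzantine clients can shift its output by order $\beta b\,d^{1/p}$ in $\ell_p$, where $b=B+\Delta/\epsilon$. This paper determines how far that error can be reduced. We consider one round, a common encoder with private randomness and unlimited message length, independent updates from an arbitrary common law, and a number of clients tending to infinity. For fixed $p\in[2,\infty]$, $\epsilon\le1$, $\Delta\le B\sqrt d$ and $\beta\le B/(4b)$, the optimal error is, up to constants depending only on $p$,

$$
\beta\left(Bd^{1/p}+bN^{1/p}\right),\qquad N=1+\min\left\{\frac{B\sqrt d}{b},\ \frac{\log(1/\beta)}{\log(2b/B)}\right\}.
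$$

The lower bound rests on an extrapolation theorem: when $b/B$ is large, every private encoder behaves on a small random set of coordinates like a post-processing of the one-bit quantizer. The upper bound adds at most $d$ check bits, and a data-independent seed, to that quantizer. One check bit suffices for $p=2$. The aggregators are not claimed to be computationally efficient.

**Index Terms.** Byzantine robustness, differential privacy, federated learning, minimax lower bound, model aggregation, one-bit transmission.

## I. Introduction

In federated learning (FL), a server trains a model by repeatedly averaging updates that clients compute from their own data [1]. Each averaging step faces three demands. Large models call for low **communication cost**. Updates reveal information about local records, which calls for **privacy**. Some clients may upload arbitrary messages, which calls for **Byzantine robustness**.

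Lan, Xiao and Zhang [2] address all three with PRoBit+. A client replaces each coordinate $x_i$ of its update by a random sign with mean $x_i/b_i$, and the server rescales the average of these signs. For updates bounded by $B$, their Theorem 3 gives $(\epsilon,0)$-differential privacy (DP) with $b_i=B+(1+1/\epsilon)\Delta$. For $\epsilon\le1$, this range lies between $b=B+\Delta/\epsilon$ and $2b$. The proof of their Theorem 2 bounds the Byzantine bias by $2\beta b_i$ in each coordinate.

A bias of order $\beta B$ in every coordinate is unavoidable, because Byzantine clients can lie about their updates. PRoBit+ also pays the privacy cost $\beta\Delta/\epsilon$ in all $d$ coordinates at once. We ask in how many coordinates a private scheme has to pay it. The answer is the quantity $N$ in the abstract.

In the one-round, many-client model of Section III, and under Assumption 1, our contributions are as follows.

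- We prove that every private encoder has $\ell_p$ error at least of order $\beta(Bd^{1/p}+bN^{1/p})$. Thus the optimal error is in general not proportional to $\beta$. The main tool bounds the likelihood of a private encoder after it has been extrapolated far outside its domain.
- We attain this order for every fixed $p\in[2,\infty]$. The encoder supplements the one-bit quantizer with noisy parity-type check bits, which allow unbiased estimates with a small range.
- We obtain the best coefficient in a guarantee that is linear in $\beta$, as the guarantee in [2] is. It has order $Bd^{1/p}+b+b^{1-1/p}(B\sqrt d)^{1/p}$, compared with $bd^{1/p}$ for PRoBit+.

Section II reviews earlier work, and Section III defines the model. Section IV describes the scheme. Section V states the main theorem, proves both bounds and discusses their consequences. Section VI concludes. Three lemmas are proved in the appendices.

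## II. Related Work

**Quantization in FL**

SignSGD [3] transmits signs, and QSGD [4] uses unbiased randomized rounding. Chen, Kairouz and Özgür [5] determine the joint cost of communication and local privacy for mean estimation without Byzantine clients. Those analyses center on variance and convergence. Under attack, the relevant quantity is the range of a nearly unbiased statistic, and our check bits are designed to reduce it.

The construction borrows several devices. Riesz products and the arcsine series appear in proofs of Grothendieck's inequality [6], [7], where inner products are represented through bounded functions. Our phase bit is a quantized random Fourier feature [8]. We also use McShane's Lipschitz regularization [9].

**Differential Privacy**

The privacy condition of [2] compares only updates within $\ell_1$ distance $\Delta$. It is close to metric privacy [10] and weaker than standard local DP, which compares all pairs of inputs.

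On two inputs, every private encoder is a post-processing of randomized response [11]. Theorem 2 below is an approximate, signed counterpart for random subsets of many coordinates. It is related in spirit to correlation rounding [12] and to Samorodnitsky's comparison of noise with random erasure [13]. It differs in that it *amplifies* the surviving coordinates, so positivity is lost. The proof follows Bonami's method of tensorizing a two-point inequality [14].

**Byzantine Robustness under Privacy**

The closest lower bounds concern standard local DP. Cheu, Smith and Ullman [15] show that the manipulation error on the Euclidean unit ball is $\beta/\epsilon$ up to logarithmic factors. Acharya, Sun and Zhang [16] and Chhor and Sentenac [17] treat discrete distributions. The estimation lower bounds in these works are linear in $\beta$. Allouah et al. [18] and Xiang et al. [19] study private and robust federated optimization. Ng, Berrett and Yu [20] study univariate means with contamination before privatization.

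Generic robust estimation already improves on the linear aggregator of [2]. The resilience argument of [21], applied to the same bits, gives Euclidean error $O(\beta B\sqrt d+\beta b\sqrt{\log(1/\beta)})$. What we add is a lower bound over all encoders and constructions that match it with no logarithmic gap. Minimum-distance estimation [22] and the two-hypothesis contamination argument [23] are standard.

## III. System Model

### A. Private Encoders

There are $M$ clients. Their updates are independent samples from an unknown law $P$ on $[-B,B]^d$ with mean $\theta$. The clipping bound $B$ is public, and coordinates may be dependent. Each client applies the same Markov kernel $Q$, with its own randomness, and sends the result to the server. The message space is arbitrary.

**Definition 1.** An encoder $Q$ is *private* if $Q(A\mid x)\le e^\epsilon Q(A\mid x')$ for every event $A$ and all $x,x'\in[-B,B]^d$ with $\|x-x'\|_1\le\Delta$.

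This is the property established for PRoBit+ in [2, Theorem 3]. We write

$$
b=B+\Delta/\epsilon,\qquad \eta=B/b.
$$

### B. Byzantine Error Floor

An adversary sees all updates and messages and replaces at most $\beta M$ messages. The server then computes an estimate $\hat\theta$.

**Definition 2.** The *error floor* of $Q$ and the optimal error floor are

$$
\mathcal E_p(Q,\beta)=\limsup_{M\to\infty}\ \inf_{\hat\theta}\ \sup_{P,\ \text{attack}}\mathbb E\|\hat\theta-\theta\|_p,
\qquad
\mathcal E_p^\star(\beta)=\inf_{Q\ \text{private}}\mathcal E_p(Q,\beta).
$$

**Assumption 1.** $0<\epsilon\le1$, $\ 0<\Delta\le B\sqrt d$, and $0<\beta\le\eta/4$.

For larger $\beta$, the PRoBit+ bias bound is already comparable to $B$ in each coordinate. The model excludes interaction, and it excludes randomness that the server hands out after the Byzantine clients have been chosen.

Below, $C$ denotes an absolute constant, while $\lesssim$ and $\asymp$ hide constants depending only on $p$. Hamming distance is $h(\cdot,\cdot)$, and bits take values $\pm1$. In Section IV and in all proofs we rescale so that $B=1$ and $b=1/\eta$.

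## IV. Aggregation Scheme with Check Bits

A message consists of base bits, check bits, and a random seed that is independent of the update.

### A. Base Bits

The client secretly rounds $x$ to a vector $X\in\{\pm1\}^d$ with independent coordinates and mean $x$. It sends conditionally independent bits $c_1,\dots,c_d$ with

$$
\mathbb E[c_i\mid X]=\alpha X_i,\qquad \alpha=\eta/5 .
$$

Taken alone, these bits are the PRoBit+ quantizer with range $5b$.

### B. Check Bits

Given $X$ and the seed, the check bits are independent of each other and of the base bits. A message uses at most one of the following two constructions.

*1) Phase bit.* Put $\omega=\min\{\eta,d^{-1/2}\}/5$. The seed consists of a uniform $\sigma\in\{\pm1\}^d$ and an independent uniform angle $\varphi$. The client sends one bit $W$ with mean

$$
\tfrac12\cos\left(\omega\langle\sigma,X\rangle+\varphi\right).
$$

*2) Tensor bits of degree $g$ and size $s$.* Let $g\ge2$ and $1\le s\le d$ be integers such that $n_0:=d\,s^{-g/(g-1)}\le\eta^{-2}$. Put $n=\lceil n_0\rceil\le d$.

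For an array $z\in\{\pm1\}^{g\times n}$ and $\mathbf i\in[n]^g$, write $z_{\mathbf i}=\prod_{l=1}^g z_{l,i_l}$. Let the variables $J_{\mathbf i}$ be independent and uniform on $[-1,1]$, and define

$$
f_J(z)=n^{-g/2}\sum_{\mathbf i}J_{\mathbf i}z_{\mathbf i},\qquad
\tilde f_J(z)=\min_{z'}\left\{f_J(z')+\frac{10g}{\sqrt n}\,h(z,z')\right\},
$$

$$
F_J(z)=\operatorname{clip}_{[-1,1]}\left(\frac{\tilde f_J(z)-\mathbb E_J\tilde f_J(z)}4\right).
$$

The substitution $J_{\mathbf i}\mapsto J_{\mathbf i}z_{\mathbf i}$ shows that $\mathbb E_J\tilde f_J(z)$ does not depend on $z$. Hence flipping one entry of $z$ changes $F_J$ by at most $3g/\sqrt n$.

The seed consists of $J$ and independent uniform injections $\pi_1,\dots,\pi_g:[\lfloor d/n\rfloor]\times[n]\to[d]$. For each $j\le\lfloor d/n\rfloor$, the client forms the array $z^{(j)}_{l,i}=X_{\pi_l(j,i)}$ and sends a bit $W_j$ with mean

$$
\lambda F_J(z^{(j)}),\qquad \lambda=\frac{\eta\sqrt n}{12g^2}\le\frac12 .
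$$

### C. Minimum-Distance Aggregation

The server uses a finite family of vectors $u$. For each it has a real statistic $T_u$ of a single message such that

$$
|T_u|\le\Lambda_u,\qquad \big|\mathbb E[T_u\mid X]-\langle u,X\rangle\big|\le\beta\Lambda_u. \tag{1}
$$

These statistics are constructed in Section V. With $\bar T_u$ denoting the average over the received messages, the server outputs

$$
\hat\theta\in\arg\min_{\theta'\in[-1,1]^d}\ \max_u\frac{|\bar T_u-\langle u,\theta'\rangle|}{\Lambda_u}. \tag{2}
$$

**Remark 1.** We count the seed as part of the message, so the adversary may read and forge it. The upper bounds therefore remain valid if independent seeds are published in advance. The upload is then at most $2d$ bits, and $d+1$ bits with the phase bit.

## V. Theoretical Analysis

**Theorem 1.** Fix $p\in[2,\infty]$. Under Assumption 1,

$$
\mathcal E_p^\star(\beta)\asymp\beta\left(Bd^{1/p}+bN^{1/p}\right),\qquad
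N=1+\min\left\{\eta\sqrt d,\ \frac{\log(1/\beta)}{\log(2/\eta)}\right\}.
$$

We prove the lower bound first, then the upper bound, and finally compare the result with PRoBit+.

### A. Limits of Private Encoders

#### 1) Extrapolation

Let $Q$ be private and put $a=\epsilon/\Delta$. For $x\in\{\pm1\}^d$, let $q_y(x)$ be the density of $Q(\cdot\mid x)$ with respect to a common dominating measure $dy$. Applying Definition 1 along the segment between two vertices gives

$$
q_y(x)\le e^{\epsilon+2a\,h(x,x')}q_y(x')
$$

for almost every $y$. Define the envelope $\mu_y(x)=\max_{x'}e^{-2a\,h(x,x')}q_y(x')$. On the vertices,

$$
q_y\le\mu_y\le e^\epsilon q_y,\qquad \mu_y(x)\le e^{2a}\mu_y(x')\ \text{ if } h(x,x')=1. \tag{3}
$$

Extend $q_y$ and $\mu_y$ multilinearly to $\mathbb R^d$. Then $\int q_y(z)\,dy=1$ for every $z$, but $q_y(z)$ may be negative outside the cube. The next theorem limits this negative part.

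**Theorem 2.** Let $B=1$, $\epsilon\le1$, and let $Q$ be private. Suppose that $\gamma\in(0,1)$, $\rho=(1-\gamma)\Delta/\epsilon\ge2$, and $1\le s\le\gamma^2d/(40\rho^2)$. Let $Z$ have independent coordinates, equal to each of $\pm\rho$ with probability $s/(2d)$ and to $0$ otherwise. Then

$$
\mathbb E\int|q_y(Z)|\,dy\le\exp\left(\frac{160\,s^2\rho^2}{\gamma^2d}\right).
$$

To interpret this, let $S$ be the support of $Z$, and let $c_S$ be the one-bit quantization of $x_S$ with range $\rho$. Multilinearity gives $q_y(x_S,0)=\mathbb E\,q_y(\rho c_S,0)$. So, when the other coordinates are uniform signs, $Q$ is exactly a signed post-processing of the quantizer. For fixed $\gamma$ and $s=o(\sqrt d/\rho)$, the negative mass of this post-processing tends to zero on average.

The proof uses the following inequality, proved in Appendix A.

**Lemma 1.** Let $\rho\ge2$, $\gamma\in(0,1)$, $\delta\in(0,1]$, $|m_0|\le(1-\gamma)/\rho$ and $r=\delta\gamma^2/(40\rho^2)$. For a uniform sign $\xi$, set

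$$
G(m)=\mathbb E\left[|1+m\xi|^{1+\delta}(1+m_0\xi)^{-\delta}\right].
$$

Then $1-r+rG(\rho m)\le(1+3r\delta)\,G(m)$ for every real $m$.

*Proof of Theorem 2:* Put $r=s/d$ and $\delta=40r\rho^2/\gamma^2\le1$. Fix $y$ with $q_y\not\equiv0$ and drop the subscript. Let $\xi$ be a uniform sign vector independent of $Z$, and define

$$
\Phi_j=\mathbb E\left[|q(Z_{\le j},\xi_{>j})|^{1+\delta}\,\mu(Z_{\le j}/\rho,\xi_{>j})^{-\delta}\right],\qquad 0\le j\le d.
$$

The function $\mu$ is evaluated only inside the cube, where it is positive.

To compare $\Phi_j$ with $\Phi_{j-1}$, condition on all coordinates except the $j$th. As functions of their $j$th argument $w$, the two polynomials have the form

$$
q=U(1+mw),\qquad \mu=U_0(1+m_0w).
$$

The case in which $q$ has zero constant term follows by continuity. The ratio bound in (3) survives averaging over the other coordinates, so $|m_0|\le\tanh a\le(1-\gamma)/\rho$.

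Apart from the common factor $|U|^{1+\delta}U_0^{-\delta}$, the conditional contributions to $\Phi_{j-1}$ and $\Phi_j$ are $G(m)$ and $1-r+rG(\rho m)$. Lemma 1 therefore gives

$$
\Phi_d\le(1+3r\delta)^d\,\Phi_0\le e^{3s\delta}\Phi_0 .
$$

By (3), $\Phi_0\le q(0)$ and $\mathbb E\mu(Z/\rho)=\mu(0)\le e^\epsilon q(0)$. Hölder's inequality and $\epsilon\le1\le s$ yield

$$
\mathbb E|q(Z)|\le\Phi_d^{1/(1+\delta)}\mu(0)^{\delta/(1+\delta)}\le e^{4s\delta}q(0).
$$

Integrating over $y$ completes the proof. ∎

#### 2) Byzantine Lower Bound

For a signed measure $\nu$, let $\|\nu\|$ be its total absolute mass, and let $\nu Q$ be its image under the encoder.

**Lemma 2.** Let $\nu$ be a signed measure on $\{\pm1\}^d$ of total mass zero, with $\|\nu\|\le2$ and $\|\nu Q\|\le\beta$. Then $\mathcal E_p(Q,\beta)\ge\frac12\big\|\sum_x\nu(x)x\big\|_p$.

*Proof:* Write $\nu=P-P'$ for probability laws $P,P'$. The total variation distance between $PQ$ and $P'Q$ is at most $\beta/2$. Hence there are message laws $V,V'$ with

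$$
(1-\tfrac\beta2)PQ+\tfrac\beta2V=(1-\tfrac\beta2)P'Q+\tfrac\beta2V'.
$$

The adversary corrupts each client independently with probability $\beta/2$ and draws its message from $V$ or $V'$, according to the hypothesis. It abandons the attack if the budget is exceeded, which has probability tending to zero. The two transcript laws then have vanishing total variation distance. Under one of them, the expected error is asymptotically at least half the distance between the two means. ∎

*Proof of the lower bound in Theorem 1:* We apply Lemma 2 to three measures.

*Step 1: false inputs.* Put mass $\beta/2$ at $\mathbf 1$ and $-\beta/2$ at $-\mathbf 1$. This gives $\mathcal E_p(Q,\beta)\ge\beta d^{1/p}/2$. Since $N\le2d$, the case $\eta\ge1/5$ is finished. Assume from now on that $\eta<1/5$. Then $a=\eta/(1-\eta)$ satisfies $\eta\le a\le\min\{2\eta,1/4\}$.

*Step 2: one coordinate.* Under the probability law proportional to $\mu_y$, each coordinate has conditional mean at most $a$ in absolute value, given the preceding ones. For any sign vector $v$, the sum $\langle v,x\rangle$ is therefore a martingale of variance at most $d$ plus a drift bounded by $ad$.

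By (3), $0\le\mu_y-q_y\le\epsilon\mu_y$. Writing $q_y=\mu_y-(\mu_y-q_y)$, we obtain for uniform $\xi$

$$
\mathbb E[\langle v,\xi\rangle q_y(\xi)]\le\left(ad+\epsilon(\sqrt d+ad)\right)\mu_y(0)\le9ad\,q_y(0).
$$

The last step uses $\epsilon\sqrt d=a\Delta\sqrt d\le ad$.

Maximize over $v$ and integrate over $y$. It follows that, for some $i$, the measure $\nu_i(x)=2^{-d}x_i$ satisfies $\|\nu_iQ\|\le9a$. Lemma 2 with $\nu=\beta\nu_i/(9a)$ gives $\mathcal E_p(Q,\beta)\ge\beta/(18a)$. Together with Step 1, this finishes the case $N<105$.

*Step 3: many coordinates.* Let $s=(N-1)/13\ge8$, $\gamma=1/2$ and $\rho=1/(2a)$. Since $s\le a\sqrt d/13$, Theorem 2 applies, and its bound is at most $e$.

By Chebyshev's inequality, the support of $Z$ has size in $[s/2,3s/2]$ with probability at least $1/2$. So some $z\in\{0,\pm\rho\}^d$ has support size $k\in[s/2,3s/2]$ and satisfies $\int|q_y(z)|\,dy\le2e$. Define

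$$
\nu(x)=\frac\beta7\,2^{-d}\Big(\prod_{i=1}^d(1+z_ix_i)-1\Big).
$$

This measure has total mass zero and first moment $\beta z/7$. Its image has density $\frac\beta7(q_y(z)-q_y(0))$, so $\|\nu Q\|\le\beta(2e+1)/7\le\beta$. Moreover,

$$
\|\nu\|\le\frac\beta7(\rho^k+1)\le2,
$$

because $\rho\le2/\eta$ and $k\le\log(1/\beta)/\log(2/\eta)$. Lemma 2 now gives

$$
\mathcal E_p(Q,\beta)\ge\frac{\beta\rho k^{1/p}}{14}\gtrsim\frac{\beta N^{1/p}}\eta .
$$

Combining this with Step 1 proves the bound. ∎

### B. Performance of the Scheme

#### 1) Privacy and Aggregation Guarantees

**Lemma 3.** The encoders of Section IV are private, also when the construction is selected at random independently of the update. Under (1), the estimate (2) satisfies

$$
|\langle u,\hat\theta-\theta\rangle|\le(6\beta+\zeta_M)\Lambda_u\quad\text{for all }u,
$$

where $\mathbb E\zeta_M\to0$ uniformly over $P$ and the attack.

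*Proof:* Fix the seed and flip one coordinate of $X$. The log-likelihood of the base bits changes by at most $\log\frac{1+\alpha}{1-\alpha}\le\eta/2$. That of the phase bit changes by at most $2\omega\le\eta/2$. For tensor bits, at most $g$ array entries change, so the log-likelihood changes by at most $g\cdot2\lambda\cdot3g/\sqrt n=\eta/2$.

The full likelihood ratio is thus at most $e^\eta\le1+2\eta$. After rounding, the likelihood is affine in each $x_i\in[-1,1]$, and its endpoint values obey the same ratio bound. Its logarithmic derivative is therefore at most $\eta\le\epsilon/\Delta$ in absolute value. This proves privacy.

Next, $|\bar T_u-\langle u,\theta\rangle|/\Lambda_u$ is at most $\beta$ from the bias, plus $2\beta$ from the attack, plus a sampling error. The largest sampling error tends to zero in mean, uniformly in $P$, because the family is finite and bounded. The minimizer in (2) fits at least as well as $\theta$, so the triangle inequality gives the claim. ∎

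We will repeatedly use the following statistic of the base bits. For $w\in\mathbb R^d$, let

$$
\mathsf R(w)=\prod_{i=1}^d\left(\cos w_i+\mathrm i\,\frac{c_i}{\alpha}\sin w_i\right).
$$

Conditional independence and $X_i=\pm1$ give

$$
\mathbb E[\mathsf R(w)\mid X]=e^{\mathrm i\langle w,X\rangle},\qquad |\mathsf R(w)|\le e^{\|w\|_2^2/(2\alpha^2)}. \tag{4}
$$

#### 2) Euclidean Error

**Theorem 3.** The encoder consisting of the base bits and the phase bit satisfies $\mathcal E_2(Q,\beta)\le C\beta(B\sqrt d+b)$.

*Proof:* For $\|w\|_2\le\omega$, define

$$
\mathsf H(w)=4We^{-\mathrm i\varphi}\prod_{i=1}^d\left(\frac{\cosh w_i}{\cos\omega}-\mathrm i\,\sigma_i\frac{\sinh w_i}{\sin\omega}\right).
$$

Averaging $4We^{-\mathrm i\varphi}$ over $W$ and $\varphi$ gives $\prod_i(\cos\omega+\mathrm i\sigma_iX_i\sin\omega)$. Averaging over $\sigma$ then gives

$$
\mathbb E[\mathsf H(w)\mid X]=\prod_i(\cosh w_i+X_i\sinh w_i)=e^{\langle w,X\rangle}.
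$$

Since $d\omega^2\le1/25$ and $\|w\|_2\le\omega$,

$$
|\mathsf H(w)|^2=16(\cos\omega)^{-2d}\prod_i\left(1+\frac{\sinh^2w_i}{\sin^2\omega}\right)\le C.
$$

For a unit vector $u$, set

$$
T_u=\frac1{2\pi\omega}\operatorname{Re}\int_0^{2\pi}e^{-\mathrm i\tau}\,\mathsf H(\omega u\cos\tau)\,\mathsf R(\omega u\sin\tau)\,d\tau .
$$

The two statistics are independent given $X$, so their product has conditional mean $\exp(\omega e^{\mathrm i\tau}\langle u,X\rangle)$. The integral extracts the linear term of the exponential. Hence $\mathbb E[T_u\mid X]=\langle u,X\rangle$.

By (4) and $\omega\le\alpha$, we have $|T_u|\le C/\omega$. Applying Lemma 3 to a $1/2$-net of the unit sphere gives an error floor of at most $C\beta/\omega$, as required. ∎

#### 3) Error in $\ell_p$

For $p>2$ we control the $s$ largest error coordinates at every scale $s$. Call $u$ *$s$-flat* if it has exactly $s$ nonzero entries, each equal to $\pm1/s$. Call $L$ *attainable at size $s$* if one encoder from Section IV admits statistics satisfying (1) with $\Lambda_u=L$ for all $s$-flat $u$. Define

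$$
\Theta_g(s)=\eta^{-1/g}\max\left\{1,\ d^{1-1/g}/s\right\}^{1/2}.
$$

**Lemma 4.** For every $s$-flat $u$, the tensor bits of degree $g$ and size $s$, together with their seed, admit a statistic $Y$ with $\mathbb E[Y\mid X]=\langle u,X\rangle^g$ and $|Y|\le(C_0\Theta_g(s))^g$. Here $C_0$ is an absolute constant.

**Lemma 5.** Let $g\ge2$ and $1\le s\le d$ be integers. Then $CL$ is attainable at size $s$ in each of these cases:

- (a) $L\ge1/\eta$.
- (b) $L\ge\eta^{-1}\sqrt{g/s}$ and $(2L)^{-g}\le\beta$.
- (c) $L\ge\eta^{-1}\sqrt{g/s}$ and $L\ge\Theta_g(s)$.

Cases (a) and (b) use no check bits. Cases (a) and (c) are exactly unbiased.

The proofs are in Appendices B and C. The base bits estimate a bounded trigonometric approximation of $t=\langle u,X\rangle$ whose error is divisible by $t^g$. In case (b) this error is small enough to ignore. In case (c) the tensor bits cancel it.

*Proof of the upper bound in Theorem 1:* For $p=\infty$, average the vectors $c/\alpha$. For $p=2$, use Theorem 3. Theorem 3 also covers $\eta\sqrt d<1$ for all $p$, since $\|\cdot\|_p\le\|\cdot\|_2$. Assume now that $2<p<\infty$ and $\eta\sqrt d\ge1$, so $d\ge2$. Put $\vartheta=1/2-1/p>0$.

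*Step 1: combining scales.* Let $s$ range over the powers of two in $[1,d/2]$, and let $L_s$ be attainable at size $s$. Each client selects the encoder for size $s$ with probability $w_s$ proportional to $\sqrt{s^{1/p}L_s}$, and records the choice in its seed. The server divides the corresponding statistics by $w_s$ and sets the others to zero. Then (1) holds with $\Lambda_u=L_s/w_s$.

By Lemma 3, the average of the $s$ largest values of $|\hat\theta_i-\theta_i|$ is at most $(6\beta+\zeta_M)L_s/w_s$. The rank intervals $[s,4s)$ cover all coordinates, so

$$
\mathcal E_p^\star(\beta)\le C\beta\sum_s\frac{s^{1/p}L_s}{w_s}=C\beta\Big(\sum_s\sqrt{s^{1/p}L_s}\Big)^2. \tag{5}
$$

*Step 2: the logarithmic bound.* Let $N_1=1+\log(1/\beta)/\log(2/\eta)$. For $s\le N_1$, use Lemma 5(a). For $s=vN_1$ with $v>1$, take

$$
g=\lceil N_1(2+\log_2v)\rceil,\qquad L=1+\eta^{-1}\sqrt{g/s}.
$$

Then $L\ge\max\{1,\eta^{-1}v^{-1/2}\}$, and consequently

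$$
\log(2/\eta)\le\log(2L)+\tfrac12\log v\le(1+\tfrac12\log_2v)\log(2L).
$$

Thus $g\log(2L)\ge\log(1/\beta)$, and Lemma 5(b) gives

$$
s^{1/p}L_s\lesssim s^{1/p}+\eta^{-1}N_1^{1/p}v^{-\vartheta}\sqrt{\log(2v)}.
$$

Summing over powers of two in (5) yields $\mathcal E_p^\star(\beta)\lesssim\beta(d^{1/p}+N_1^{1/p}/\eta)$.

*Step 3: the bound linear in $\beta$.* Let $N_2=\eta\sqrt d$ and $\Gamma=d^{1/p}+N_2^{1/p}/\eta$.

For $s\le N_2$, Lemma 5(a) gives $s^{1/p}L_s\lesssim\Gamma(s/N_2)^{1/p}$.

For $N_2<s\le\sqrt d$, we have $\Theta_2(s)=\eta^{-1}\sqrt{N_2/s}$. Lemma 5(c) with $g=2$ gives $s^{1/p}L_s\lesssim\Gamma(N_2/s)^\vartheta$.

For $\sqrt d<s\le d/2$, put

$$
D=\log d,\quad \ell=\log(d/s),\quad H=\log(1/\eta),\quad K=\log N_2\ge0,\quad R=(p-2)H-K.
$$

Let $g=\lfloor D/\ell\rfloor\ge2$. Using $D=2H+2K$, we find

$$
\log\Theta_g(s)=\frac Hg,\qquad \log\Theta_{g+1}(s)=\frac\ell2-\frac K{g+1}.
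$$

Let $\Theta$ be the smaller of $\Theta_g(s)$ and $\Theta_{g+1}(s)$, and write $R_+=\max\{R,0\}$. Weighting the two logarithms by $p-2$ and $2$, and using $g\ge2$, gives

$$
p\log\Theta-\ell\le\frac{R+K}g-\frac{2K}{g+1}\le R_+-\frac{|R|+K/3}{g}.
$$

Now $D=2K+2(R+K)/(p-2)\lesssim|R|+K$ and $1/g\ge\ell/D$. The right side is therefore at most $R_+-c_p\ell$ for a constant $c_p>0$. Since $de^R=N_2\eta^{-p}$, it follows that

$$
s^{1/p}\Theta\le\Gamma(s/d)^{c_p/p}.
$$

Also $g+1\le1+2\log_2s$. Lemma 5(c), with the better of the two degrees, gives

$$
s^{1/p}L_s\lesssim\Gamma(s/d)^{c_p/p}+\eta^{-1}s^{-\vartheta}\sqrt{\log(2s)}.
$$

In each of the three ranges, the sum of $\sqrt{s^{1/p}L_s}$ over powers of two is $\lesssim\sqrt\Gamma$. Hence (5) gives $\mathcal E_p^\star(\beta)\lesssim\beta\Gamma$. Taking the better of Steps 2 and 3 proves the theorem. ∎

### C. Discussion on the Ratio $\eta$

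If $\eta$ is bounded below by a constant, Theorem 1 shows that the error $O(\beta bd^{1/p})$ of PRoBit+ has optimal order. The experiments in [2], with $\Delta/\epsilon=0.002$ and quantization range $0.01$, lie in this regime. For $p=\infty$, PRoBit+ has optimal order throughout Assumption 1.

For small $\eta$ and $2<p<\infty$, the remedy depends on $\beta$. When the logarithmic term determines $N$, Step 2 shows that it is enough to enlarge the quantization range by a constant factor and replace the aggregator.

The term $\eta\sqrt d$ takes over only when $\beta\le(\eta/2)^{\eta\sqrt d}$, which can be extremely small. It nevertheless governs every guarantee of the form "error at most $\Gamma\beta$ for all $\beta$". By Theorem 1, the best such coefficient is

$$
\Gamma\asymp Bd^{1/p}+b+b^{1-1/p}(B\sqrt d)^{1/p}.
$$

The schemes that attain it are exactly unbiased at the level of the statistics $T_u$ and do not use $\beta$. For example, take $p=4$, $\epsilon=1$ and $b=Bd^{1/4}$:

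| Bound | Order of the coefficient of $\beta$ |
|---|---|
| PRoBit+ | $Bd^{1/2}$ |
| Optimum | $Bd^{5/16}$ |
| Lower bound from false inputs and one coordinate | $Bd^{1/4}$ |

**Remark 2.** The quantizer alone cannot attain this coefficient in general. Let $B=1$, let its range be $b'\ge1$, and let $\beta\le(b')^{-d}$. Its multilinear likelihood is nonnegative at $b'\mathbf 1$. Lemma 2 therefore applies to

$$
\nu(x)=\tfrac\beta2\,2^{-d}\Big(\prod_i(1+b'x_i)-1\Big)
$$

and shows that every aggregator has error floor at least $\beta b'd^{1/p}/4$.

**Remark 3.** The scale $\sqrt d/\rho$ in Theorem 2 is sharp. Suppose $1\le\eta\sqrt d\le s\le\sqrt d$ and $\rho\asymp1/\eta$. The degree-two encoder has unbiased statistics for all $s$-flat $u$, bounded by $L=C\eta^{-1}(\eta\sqrt d/s)^{1/2}$. The identity $\int T_u(y)q_y(z)\,dy=\langle u,z\rangle$ extends multilinearly to all $z$. If $z$ has at least $s$ entries of magnitude $\rho$, it gives

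$$
\int|q_y(z)|\,dy\ge\frac\rho L\gtrsim\left(\frac{s}{\eta\sqrt d}\right)^{1/2}.
$$

This is unbounded as $s/(\eta\sqrt d)\to\infty$.

## VI. Conclusion

Under Assumption 1, we determined the optimal one-round Byzantine error floor for $\ell_1$-sensitivity privacy, up to constants, in every fixed $\ell_p$ norm with $p\ge2$. The per-coordinate bias of PRoBit+ is unavoidable on about $N$ coordinates. In these norms, check bits and minimum-distance aggregation reduce the remaining error to the level caused by false inputs alone.

Our aggregators compare exponentially many statistics, and the analysis concerns the limit of many clients. Efficient aggregation, sharp rates for finite $M$, and the consequences for multi-round training remain open.

## Appendix A: Proof of Lemma 1

Since $\mathbb E(1+m_0\xi)=1$, Hölder's inequality gives

$$
G(m)\ge\left(\mathbb E|1+m\xi|\right)^{1+\delta}=\max\{1,|m|\}^{1+\delta}. \tag{6}
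$$

Note also that $|m_0|\le1/2$.

Suppose first that $|\rho m|\le1$. Then

$$
G(\rho m)=\mathbb E\left[(1+\rho m\xi)\left(\frac{1+\rho m\xi}{1+m_0\xi}\right)^{\delta}\right]\le4^\delta\le1+3\delta,
$$

and the claim follows from $G(m)\ge1$.

Now suppose that $|\rho m|>1$, and put $v=\min\{m^2,|m|^{1+\delta}\}$. Then

$$
G(\rho m)\le2^\delta(2\rho|m|)^{1+\delta}\le8\rho^2v. \tag{7}
$$

The function $G$ is convex, with $G(m_0)=1$ and $G'(m_0)=0$. For $|w|<1$,

$$
G''(w)=\delta(1+\delta)\,\mathbb E\left[(1+w\xi)^{\delta-1}(1+m_0\xi)^{-\delta}\right]\ge\delta/2 .
$$

Put $\chi=\delta\gamma^2/4\le1/4$. If $|m|\le1$, then $|m-m_0|\ge\gamma|m|$ gives $G(m)-1\ge\chi m^2$. The same bound holds at $m=\pm1$. If $|m|>1$, convexity therefore gives $G(m)\ge1+\chi$, and (6) yields

$$
G(m)-1\ge\frac{\chi}{1+\chi}G(m)\ge\frac45\chi|m|^{1+\delta}.
$$

In both cases, (7) gives

$$
G(m)-1\ge\frac{\delta\gamma^2}5v=8r\rho^2v\ge rG(\rho m).
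$$

Thus $1-r+rG(\rho m)\le G(m)$. ∎

## Appendix B: Proof of Lemma 4

*Step 1: one bit correlates with every monomial.* We claim that

$$
\mathbb E_J[J_{\mathbf i}F_J(z)]=\kappa z_{\mathbf i},\qquad \kappa\ge n^{-g/2}/16, \tag{8}
$$

with $\kappa$ independent of $z$ and $\mathbf i$. The substitution $J_{\mathbf i}\mapsto J_{\mathbf i}z_{\mathbf i}$ reduces the claim to $z=\mathbf 1$. Permuting entries within rows then shows independence of $\mathbf i$. It remains to bound $\kappa$.

If $h(\mathbf 1,z')=k$, at most $kn^{g-1}$ monomials of $z'$ equal $-1$. By Hoeffding's inequality,

$$
\mathbb P\left(f_J(\mathbf 1)-f_J(z')\ge10gk/\sqrt n\right)\le e^{-12.5g^2k}.
$$

For $k\ge n/100$ there are at most $(egn/k)^k\le(272g)^k$ such arrays. A union bound over these integers $k$ shows that, with probability at least $0.99$, every minimizer $z^*$ in the definition of $\tilde f_J(\mathbf 1)$ is within distance $n/100$ of $\mathbf 1$.

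Almost surely all minimizers have the same monomials, because distinct monomial patterns give distinct affine functions of $J$. On the event above, at most a fraction $0.01$ of these monomials are negative. By symmetry, $\mathbb P(z^*_{\mathbf i}=-1)\le0.02$ for each $\mathbf i$.

The function $\tilde f_J(\mathbf 1)$ is $n^{-g/2}$-Lipschitz in each $J_{\mathbf i}$, with derivative $n^{-g/2}z^*_{\mathbf i}$ almost everywhere. The Efron–Stein inequality bounds its variance by $1/3$. By Chebyshev's inequality, clipping occurs with probability at most $1/48$.

Hence $\partial F_J(\mathbf 1)/\partial J_{\mathbf i}$ equals $n^{-g/2}/4$ outside an event of probability at most $0.05$, and it is almost surely at least $-n^{-g/2}/4$. Integration by parts gives

$$
\kappa=\mathbb E\left[\frac{1-J_{\mathbf i}^2}2\,\frac{\partial F_J(\mathbf 1)}{\partial J_{\mathbf i}}\right]\ge\frac{n^{-g/2}}4\left(\frac13-0.05\right),
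$$

which proves (8).

*Step 2: finding a useful array.* Let $S$ be the support of $u$. Call array $j$ a *hit* if each of its $g$ rows contains a coordinate from $S$. A given row does so with probability at least

$$
1-e^{-ns/d}\ge\tfrac12\min\{1,ns/d\}.
$$

The number $I$ of hits therefore satisfies

$$
\mathbb EI\ge\lfloor d/n\rfloor\,2^{-g}\min\{1,ns/d\}^g\ge2^{-g-1}.
$$

For $ns>d$ the last inequality is immediate. For $ns\le d$ it follows from $\lfloor d/n\rfloor\ge d/(2n)$ and $n^{g-1}s^g\ge d^{g-1}$.

Consider two rows filled by the same injection. If one misses $S$, the other is sampled from a pool with a larger proportion of $S$. The events that they meet $S$ are thus negatively correlated. Since the injections are independent, hits are pairwise negatively correlated as well. Consequently $\mathbb EI^2\le\mathbb EI+(\mathbb EI)^2$, and

$$
p_{\rm hit}:=\mathbb P(I\ge1)\ge\frac{(\mathbb EI)^2}{\mathbb EI^2}\ge2^{-g-2}.
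$$

*Step 3: the statistic.* If there is no hit, set $Y=0$. Otherwise take the first hit $j$, and in each row $l$ take the first position $i_l$ for which $k_l=\pi_l(j,i_l)\in S$. Set

$$
Y=\frac{W_jJ_{\mathbf i}}{p_{\rm hit}\lambda\kappa}\prod_{l=1}^g\operatorname{sign}(u_{k_l}).
$$

By (8), its mean given $X$ and injections producing a hit is $p_{\rm hit}^{-1}\prod_l\operatorname{sign}(u_{k_l})X_{k_l}$. Given only which positions are mapped into $S$, the indices $k_1,\dots,k_g$ are independent and uniform on $S$. Hence $\mathbb E[Y\mid X]=\langle u,X\rangle^g$.

Finally, $n\le2\max\{1,n_0\}$ and

$$
\Theta_g(s)^g=\eta^{-1}\max\{1,n_0\}^{(g-1)/2}. \tag{9}
$$

It follows that

$$
|Y|\le2^{g+2}\cdot192g^2\,\eta^{-1}n^{(g-1)/2}\le(C_0\Theta_g(s))^g. \qquad ∎
$$

## Appendix C: Proof of Lemma 5

For (a), take $T_u=\langle u,c\rangle/\alpha$.

For the other cases, put $t=\langle u,X\rangle\in[-1,1]$ and $\bar L=L\max\{8,eC_0\}$. Write $\arcsin w=\sum_jA_jw^j$, where $A_j\ge0$ and $\sum_jA_j=\pi/2$. Define the trigonometric polynomial

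$$
\phi(\tau)=\sum_{j<g}A_j\sin^j\tau=\sum_{|k|<g}\phi_ke^{\mathrm ik\tau}.
$$

The absolute values of the Fourier coefficients of $\sin^j\tau$ form the law of a sum $S_j$ of $j$ independent uniform signs. For a standard Gaussian variable $\mathcal Z$ and $j<g$,

$$
\mathbb Ee^{S_j^2/(4g)}=\mathbb Ee^{S_j\mathcal Z/\sqrt{2g}}\le\mathbb Ee^{j\mathcal Z^2/(4g)}\le\sqrt2 .
$$

Therefore

$$
\sum_k|\phi_k|e^{k^2/(4g)}\le\pi/\sqrt2<3. \tag{10}
$$

The function $\phi(\tau)-\tau$ vanishes to order at least $g$ at zero. Since $g\ge2$, Taylor's formula gives $\phi(\tau)=\tau+\tau^g\psi(\tau)$, where

$$
\psi(\tau)=\sum_{|k|<g}\phi_k\frac{(\mathrm ik)^g}{(g-1)!}\int_0^1(1-r)^{g-1}e^{\mathrm ikr\tau}\,dr.
$$

Thus

$$
t=\bar L\,\phi(t/\bar L)-\bar L^{1-g}\,t^g\,\psi(t/\bar L). \tag{11}
$$

By (4), the statistic $\mathsf R(kru/\bar L)$ has conditional mean $e^{\mathrm ikrt/\bar L}$. For $0\le r\le1$, its modulus is at most $e^{k^2/(4g)}$, because $\|u\|_2^2=1/s$ and $\bar L^2\ge2g/(s\alpha^2)$.

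Substitute these statistics into the formulas for $\phi$ and $\psi$, and take real parts. This gives unbiased estimates $\hat\phi$ of $\phi(t/\bar L)$ and $\hat\psi$ of $\psi(t/\bar L)$. By (10),

$$
|\hat\phi|\le3,\qquad|\hat\psi|\le3g^g/g!\le3e^g.
$$

For (b), take $T_u=\bar L\hat\phi$. It is bounded by $3\bar L$. By (11), its bias is at most

$$
3\bar L(e/\bar L)^g\le3\bar L(2L)^{-g}\le3\bar L\beta .
$$

For (c), suppose first that $n_0>\eta^{-2}$. Then (9) gives $L\ge\Theta_g(s)>1/\eta$, and (a) applies. Otherwise the tensor bits are defined. With $Y$ from Lemma 4, take

$$
T_u=\bar L\hat\phi-\bar L^{1-g}Y\hat\psi .
$$

The statistics $Y$ and $\hat\psi$ are independent given $X$, so (11) gives $\mathbb E[T_u\mid X]=t$. Moreover,

$$
|T_u|\le3\bar L\left(1+\left(\frac{eC_0\Theta_g(s)}{\bar L}\right)^g\right)\le6\bar L. \qquad ∎
$$
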